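\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prob}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\MI}{\mathrm{I}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\contrib}[1]{\medskip\noindent{\bf #1:}}

\begin{document}
\title{On the Space Needed for One-Pass Spectral\\ Low-rank Factorization of Row Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much memory is needed to compute both factors of a rank-$k$ approximation of an $m\times n$ matrix, with spectral error within $1+\alpha$ of optimal, in one pass over its rows. Let $d>k$ bound the rank of the input; $d=\min\{m,n\}$ is always allowed. For every $\alpha\ge0$ below a small absolute constant, we show that the answer is
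\[
k(m+n)+d\cdot\min\{n,\ d/\alpha^2\}
\]
bits, up to one logarithmic factor. Here the entries are polynomially bounded integers, and an inverse-polynomial additive error is allowed.

For tall matrices the bound does not depend on $\alpha$. In exact arithmetic, a deterministic algorithm keeps an \emph{exactly optimal} factorization of every prefix in $O(mk+n^2)$ words. This is known to be impossible in the Frobenius norm. For wide matrices ($n\ge m/\alpha^2$), we prove that $\Omega(m^2/\alpha^2)$ bits are needed even to estimate the spectral norm. Li and Woodruff proved a bound of this order for linear sketches. Ours holds for all one-pass algorithms and uses no deletions.

These results show how much of the guarantee stated by Upadhyay (2016) for private spectral factorization can be attained on row streams. His space bound cannot be attained in general. His additive error can be, under continual release, and for tall matrices with no multiplicative error.
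\end{abstract}

\section{Introduction}
A low-rank factorization replaces a data matrix by two thin factors, one describing the features and one describing the records. When the records arrive as rows, the first factor can be read off the covariance matrix. The second is harder to get, because a record must be compressed before we know which directions will matter. The usual remedy is a second pass.

Upadhyay~\cite{U16} posed the one-pass problem in the spectral norm, with differential privacy and with arbitrary additive (turnstile) updates. He stated $(1+\alpha)$-approximations from linear sketches of size about $(m+n)\,\mathrm{poly}(k/\alpha)$. That size is not attainable: Kacham and Woodruff~\cite{KW23} later showed that a linear sketch needs $n^{2-o(1)}$ measurements when $m=n$.\footnote{The analysis in~\cite{U16} bounds the Frobenius norm of a residual matrix by $\sqrt k$ times its spectral norm, although the residual can have rank far above $k$.} The paper also makes two observations that invite a closer look. It argues that the space must grow as $\alpha\to0$ in the turnstile model, and it notes that row updates are easier than turnstile updates. We ask:
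\begin{quote}
{\bf (i)} Is any multiplicative error needed to factor a row stream in small space?

{\bf (ii)} When it is, how does the space depend on $\alpha$?
\end{quote}
We answer both questions for matrices of every shape.

\subsection{Formal Problem Description}
Let $[A]_k$ be the rank-$k$ truncated singular value decomposition (SVD) of $A$, and let $\Delta_k(A)=\|A-[A]_k\|_2$.

\begin{prob}[$(\alpha,\zeta,k)$-LRF of a row stream]\label{prob}
Let $1\le k<d\le\min\{m,n\}$. The rows of a matrix $A\in\R^{m\times n}$ of rank at most $d$ arrive once, in order. Output a matrix $M=U\Sigma V^\T$, given by factors with $k$ columns each, such that
\[
\|A-M\|_2\le(1+\alpha)\Delta_k(A)+\zeta .
\]
\end{prob}

\contrib{Measures of Space} Space is the size of the state carried from one row to the next, and the output is computed from the final state. A bound in \emph{words} counts real numbers and assumes exact arithmetic, including eigendecompositions. A bound in \emph{bits} refers to integer inputs with entries in $[-N,N]$. Our lower bounds give the algorithm a free random string and unlimited time. We read $d/\alpha^2$ as $\infty$ when $\alpha=0$.

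\subsection{Contributions of This Paper}

\contrib{An Exact Algorithm} Incremental SVD keeps $k$ linear combinations of the rows. When a row arrives, it discards the shortest combination of the $k+1$ that it now holds. This can fail badly. With $k=1$, on the row $(1,0)$ followed by $m-1$ copies of $(0,1/2)$, its error is $\sqrt{m-1}/2$ while the optimum is at most $1$. A different choice of what to discard removes the loss entirely.

\begin{theorem}[Informal statement of Theorem~\ref{thm:exact}]
A deterministic algorithm solves $(0,0,k)$-LRF on every prefix of a row stream in $O(mk+n^2)$ words.
\end{theorem}

When $m\ge n^2$, this is within a constant factor of the size of the output.

\contrib{The Space Complexity for Every Shape} Our main result is a lower bound, together with a sketched version of the algorithm that matches it.

\begin{theorem}[Informal statement of Theorems~\ref{thm:sketch} and~\ref{thm:lower}]
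Let $0\le\alpha\le\alpha_0$, where $\alpha_0>0$ is an absolute constant. Let $N\ge3(1+\zeta)mn$, with $N$ and $1/\zeta$ at most polynomial in $mn$. Up to a factor $O(\log mn)$, the number of bits necessary and sufficient for Problem~\ref{prob} is
\[
k(m+n)+d\min\{n,d/\alpha^2\}.
\]
\end{theorem}

Without a rank promise, the second term is $n^2$ for $n\le m$, is $mn$ for $m\le n\le m/\alpha^2$, and is $m^2/\alpha^2$ for $n\ge m/\alpha^2$. Exact factorization is therefore cheap for a very tall matrix, but needs $\Omega(mn)$ bits for its transpose.

\contrib{Estimating the Spectral Norm} The second term is needed even when the output is a single number.

\begin{theorem}[Informal statement of Theorem~\ref{thm:norm}]
Let $0<\alpha\le\alpha_0$, let $m$ exceed a constant, and let $n\ge m/\alpha^2$. Suppose $N\ge3n$ and $\log N=O(m/\alpha^2)$. Then estimating $\|A\|_2$ within $1\pm\alpha$ in one pass over the rows takes $\Theta(m^2/\alpha^2)$ bits.
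\end{theorem}

\subsection{Applications of Our Results}

\contrib{Privacy and Continual Release} Call two row streams neighboring if their matrices differ by at most $1$ in Frobenius norm. This is $\mathsf{Priv}_1$, the stronger privacy level of~\cite{U16}. Corollary~\ref{cor:private} releases a private factorization after every row, in the number of words given by the formula above with $d=\min\{m,n\}$. Its additive error is $O((\sqrt m+\sqrt n)\sqrt{\log(2/\delta)}/\varepsilon)$. The lower bound allows any $\zeta$ once $N\ge3(1+\zeta)mn$, so this additive error does not make the problem cheaper.

\contrib{Online PCA} Karnin and Liberty~\cite{KL15} ask for an irrevocable low-dimensional code for each row, such that the rows can be linearly reconstructed from the codes with small spectral error. Corollary~\ref{cor:online} shows that, in exact arithmetic, codes of dimension exactly $k$ achieve error $(1+\alpha)\Delta_k(A)$ for every $\alpha>0$. We do not bound the magnitude of the codes, and the reconstruction map need not be an isometry.

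\subsection{Technical Overview}
The algorithm remembers the covariance of everything it has discarded, and discards a combination that keeps the norm of this covariance small. An inertia count shows that the new error is at most the \emph{maximum} of the old error and the current optimum. The optimum never decreases along a row stream, so errors do not accumulate. For wide matrices we take the same decisions on a sketch of the rows and apply them to the rows themselves.

For the lower bounds, Alice and Bob each hold $h\approx d$ Gaussian rows of length about $h/\alpha^2$. One hidden combination of Alice's rows has correlation $\theta\approx\alpha$ with one hidden combination of Bob's. Alice does not know which combination matters, so an $s$-bit message carries only $s/h$ bits about it. The weak correlation reduces this by a further factor $\theta^2$. A good factorization reveals $\Omega(h)$ bits about the hidden combinations, and so $s=\Omega(h^2/\theta^2)$.

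An estimate of the norm reveals only whether the correlation is present, so it needs a finer argument. We use a second moment, after removing the vectors with which Alice's rows could plausibly be aligned given her message. The same $s/h$ bound shows that her hidden combination is rarely among them.

\subsection{Comparison with Previous Works}
\begin{enumerate}
\item \emph{Lower bounds.} Li and Woodruff~\cite{LW16} showed that a linear sketch needs $\Omega(m^2/\alpha^2)$ measurements to estimate the norm of an $m\times(m/\alpha^2)$ matrix. Gribelyuk et al.~\cite{GLWYZ} lift such bounds to integer sketches. Sketching bounds do not transfer to row streams: the transpose is equally hard to sketch, yet $O(m^2)$ words give its norm exactly. For row streams, Price and Xun~\cite{PX24} proved that a constant-accuracy top eigenvector needs $\Omega(n^2)$ bits for nearly square matrices. We know of no earlier row-stream bound of order $d^2/\alpha^2$.

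\item \emph{Algorithms.} The closest algorithm is van der Veen's Schur method~\cite{V96}. It is given an error tolerance in advance, and uses an updatable factorization to find approximants of least rank within that tolerance. Our one-step lemma (Lemma~\ref{lem:discard}) is a form of the theorem of Sou and Rantzer~\cite{SR12} on constrained spectral approximation; see also~\cite{KW21}. What we add is that iterating it gives the exact optimum at every time, with no tolerance to guess.

\item \emph{Online codes.} Given $k$, Karnin and Liberty~\cite{KL15} obtain squared error $\Delta_k(A)^2+\alpha\|A\|_2^2$ with dimension $O(k\alpha^{-2}\log m)$. Their extra error depends on the top singular value, and ours does not.

\item \emph{Frobenius norm.} There a row stream needs $\Omega(k(m+n)/\alpha)$ bits once both dimensions are large compared with $k/\alpha$~\cite{CW09,W14}. For very tall matrices, the spectral problem is thus the cheaper of the two.
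\end{enumerate}

\subsection{Related Works}
Frequent Directions~\cite{GLPW} approximates the covariance of a row stream, but does not return a left factor. We use the stable-rank embedding of Cohen, Nelson and Woodruff~\cite{CNW16}, with limited independence as in~\cite{CW09}. Averaging over a hidden row appears in the lower bound for mergeable summaries in~\cite{PX24}. Hadar et al.~\cite{HLPS} use strong data processing to bound the communication needed to estimate a scalar correlation. The rounding in Appendix~\ref{app} follows the approach of Alon and Klartag~\cite{AK17} to compressing inner products.

\section{Notation and Known Results Used in This Paper}
We write $A_i$ for the first $i$ rows of $A$. Singular values $\sigma_j$ and eigenvalues $\lambda_j$ are listed in decreasing order. Mutual information $\MI$ and divergence $\KL$ are in nats. The next fact is standard; see~\cite{DS01,Ver18}.

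\begin{fact}\label{fact:prob}
\begin{enumerate}
\item[(a)] With probability at least $1-2e^{-\tau^2/2}$, all $a$ singular values of a standard Gaussian $a\times b$ matrix, $a\le b$, lie within $\sqrt a+\tau$ of $\sqrt b$.
\item[(b)] An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $\tau$ with probability at most $e^{-\tau^2/(2L^2)}$.
\item[(c)] A uniform unit vector $u\in\R^h$ satisfies $\E e^{\ip{u,v}}\le e^{\|v\|^2/(2h)}$. Hence, for $\|v\|\le1$ and $0\le a<1$, we have $\Pr[|\ip{u,v}|>1/2]\le2e^{-h/8}$ and $\E e^{ah\ip{u,v}^2/2}\le(1-a)^{-1/2}$.
\item[(d)] There is a set of at most $9^a$ unit vectors $y\in\R^a$ such that $\|D\|_2\le2\max_y|y^\T Dy|$ for every symmetric $a\times a$ matrix $D$.
\end{enumerate}
\end{fact}

\begin{fact}\label{fact:info}
\begin{enumerate}
\item[(a)] (Fano's inequality.) If an event depending on $(\xi,\xi')$ has probability at most $p<1$ under the product of the marginals, then its probability is at most $(\MI(\xi;\xi')+1)/\ln(1/p)$.
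\item[(b)] (Gaussian strong data processing.) Let $z,g$ be standard Gaussian vectors, with $g$ independent of $(z,\Pi)$. Then $\MI(g+\theta z;\Pi)\le\frac{\theta^2}{1+\theta^2}\MI(z;\Pi)$.
\end{enumerate}
\end{fact}
Part (b) is the decay of relative entropy under the Ornstein--Uhlenbeck semigroup~\cite{BGL}, applied to the law of $z$ given $\Pi$.

\section{An Exact Algorithm for Spectral LRF in the Row Model}
Figure~\ref{fig} describes {\sc Greedy-LRF}. It takes a matrix $S\in\R^{n\times t}$, $t>k$, as a parameter. The exact algorithm has $S=I_n$.

\begin{figure}[h]
\centering
\fbox{\begin{minipage}{5.7in}\small
{\bf Initialization.} After $k$ rows, set $Q=I_k$, $B=A_k$ and $\Gamma=S^\T A_k^\T A_kS$.

\medskip{\bf Update rule.} On receiving a row $a^\T$:
\begin{enumerate}
\item Set $R=\Gamma-S^\T B^\T BS$ and $C=\binom{B}{a^\T}$. Then set $\Gamma\leftarrow\Gamma+S^\T aa^\T S$.
\item Find a unit vector $x\in\R^{k+1}$ with
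$\lambda_1(R+S^\T C^\T xx^\T CS)\le\max\{\lambda_1(R),\lambda_{k+1}(\Gamma)\}$.
\item Let the columns of $W\in\R^{(k+1)\times k}$ be an orthonormal basis of $x^\perp$. Set $B\leftarrow W^\T C$ and $Q\leftarrow\diag(Q,1)W$.
\end{enumerate}
{\bf Computing the factorization.} At any time, output the SVD of $M=QB$.
\end{minipage}}
\caption{Low-rank factorization of a row stream ({\sc Greedy-LRF})}\label{fig}
\end{figure}

\begin{theorem}\label{thm:exact}
With $S=I_n$, {\sc Greedy-LRF} uses $O(mk+n^2)$ words. Its output $M_i$ after $i$ rows satisfies $\|A_i-M_i\|_2=\Delta_k(A_i)$ for every $k\le i\le m$.
\end{theorem}

The proof has two lemmas. The first, applied to $R$ and $CS$, shows that step 2 is always possible.

\begin{lemma}\label{lem:discard}
Let $R$ be a symmetric $t\times t$ matrix, $t>k$, and let $C\in\R^{(k+1)\times t}$. Put $\mu=\max\{\lambda_1(R),\lambda_{k+1}(R+C^\T C)\}$. Then $\lambda_1(R+C^\T xx^\T C)\le\mu$ for some unit vector $x$.
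\end{lemma}
\begin{proof}
Take $\mu'>\mu$ and $D=\mu'I-R\succ0$. The matrix $D-C^\T C$ has at most $k$ nonpositive eigenvalues. By Sylvester's law of inertia, so does $I-D^{-1/2}C^\T CD^{-1/2}$. Hence at most $k$ singular values of $CD^{-1/2}$ are $1$ or more. This matrix has $k+1$ rows, so $\|D^{-1/2}C^\T x\|<1$ for some unit $x$. Equivalently, $R+C^\T xx^\T C\prec\mu'I$. Let $\mu'\downarrow\mu$ and use compactness of the sphere.
\end{proof}

Finding $x$ is an eigenvector problem. With $D=\mu I-R$, minimize $x^\T CD^\dagger C^\T x$ over the unit vectors $x$ for which $C^\T x$ lies in the range of $D$.

\begin{lemma}\label{lem:invariant}
For every $S$, the state after $i$ rows satisfies $Q_i^\T Q_i=I_k$, $B_i=Q_i^\T A_i$, and
\[
\|(I-Q_iQ_i^\T)A_iS\|_2\le\Delta_k(A_iS).
\]
\end{lemma}
\begin{proof}
The two identities follow by induction from step 3. Since $\Gamma_i=S^\T A_i^\T A_iS$, they give
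\[
R_i:=\Gamma_i-S^\T B_i^\T B_iS=S^\T A_i^\T(I-Q_iQ_i^\T)A_iS .
\]
At row $i$ we have $\Gamma_i=R_{i-1}+S^\T C^\T CS$ and $WW^\T=I-xx^\T$. Therefore $R_i=R_{i-1}+S^\T C^\T xx^\T CS$, and step 2 gives
\begin{equation}\label{eq:max}
\lambda_1(R_i)\le\max\{\lambda_1(R_{i-1}),\lambda_{k+1}(\Gamma_i)\}.
\end{equation}
Now $R_k=0$ and $0\preceq\Gamma_{i-1}\preceq\Gamma_i$. By induction, $\lambda_1(R_i)\le\lambda_{k+1}(\Gamma_i)=\Delta_k(A_iS)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The state has at most $mk+kn+n^2$ entries. Lemma~\ref{lem:invariant} bounds the error by $\Delta_k(A_i)$, and no matrix of rank $k$ does better.
\end{proof}

\section{Improving the Space Bound for Long Rows}
Define the effective rank $r_k(A)=k+\|A-[A]_k\|_F^2/\Delta_k(A)^2$, with $r_k(A)=k$ if $\Delta_k(A)=0$. It is at most $\max\{k,\operatorname{rank}A\}$.

\begin{theorem}\label{thm:sketch}
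Let $0\le\alpha\le1$. For a suitable random $S$, {\sc Greedy-LRF} has the following guarantees on every fixed input.
\begin{enumerate}
\item If $\operatorname{rank}A\le d$, it uses $O(k(m+n)+d\min\{n,d/\alpha^2\})$ words. With probability $19/20$, we have $\|A_i-M_i\|_2\le(1+\alpha)\Delta_k(A_i)$ for all $i\ge k$.
\item If $r_k(A)\le r$ for a given integer $r$, it uses $O(k(m+n)+\min\{n,r/\alpha^2\}^2)$ words. With probability $19/20$, the same error bound holds for $i=m$.
\item For integer entries in $[-N,N]$ and $0<\zeta\le1$, both statements hold with words of $O(\log(mnN/\zeta))$ bits and an extra additive error $\zeta$.
\end{enumerate}
\end{theorem}

We need the following version of the theorem of~\cite{CNW16}. We include their argument to account for the randomness.

\begin{lemma}\label{lem:embed}
Let $t\ge r$, and let $S\in\{\pm t^{-1/2}\}^{n\times t}$ have uniform, $4r$-wise independent entries. If $\|F\|_2\le1$ and $\|F\|_F^2\le r$, then $\E\|F(SS^\T-I)F^\T\|_2^2=O(r/t)$.
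\end{lemma}
\begin{proof}
For a unit vector $v$ and fully independent signs, $\|S^\T v\|^2-1$ is an average of $t$ independent centered subexponential variables. By Bernstein's inequality, its $L^{2r}$ norm is $O(\sqrt{r/t})$. That moment is the same under $4r$-wise independence. If $V$ has at most $2r$ orthonormal columns, Fact~\ref{fact:prob}(d) shows that the $L^{2r}$ norm of $\|V^\T(SS^\T-I)V\|_2$ is also $O(\sqrt{r/t})$.

Split the right singular vectors of $F$, in order, into blocks $V_1,V_2,\dots$ of size $r$. Let $f_j$ be the largest singular value in block $j$. Then $\sum_jf_j^2\le1+\|F\|_F^2/r\le2$, and
\[
\|F(SS^\T-I)F^\T\|_2^2\le\sum_{i,j}f_i^2f_j^2\,\|V_i^\T(SS^\T-I)V_j\|_2^2 .
\]
Taking expectations proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sketch}]
In part 1, put $r=d$ and $\lambda=0$. In part 2, put $\lambda=\Delta_k(A)^2$. Let $\eta=\alpha/4$ and $t=\lceil C_1r/\alpha^2\rceil$ for a large constant $C_1$. If $t<n$, draw $S$ as in Lemma~\ref{lem:embed}. Otherwise take $t=n$ and $S=I_n$.

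\emph{Error.} Let $P=(AA^\T+\lambda I)^{1/2}$ and $F=P^\dagger A$, so that $A=PF$. The nonzero squared singular values of $F$ are $\sigma_j^2/(\sigma_j^2+\lambda)$, where $\sigma_j=\sigma_j(A)$. Hence $\|F\|_2\le1$ and $\|F\|_F^2\le r$. By Lemma~\ref{lem:embed} and Markov's inequality, with probability $19/20$,
\begin{equation}\label{eq:embed}
\bigl|\,\|S^\T A^\T y\|^2-\|A^\T y\|^2\bigr|\le\eta\bigl(\|A^\T y\|^2+\lambda\|y\|^2\bigr)\quad\text{for all }y.
\end{equation}
Padding $y$ with zeros gives the same inequality for each $A_i$.

Consider any $i$ with $\lambda\le\Delta^2$, where $\Delta=\Delta_k(A_i)$. This covers all $i$ in part 1 and $i=m$ in part 2. By \eqref{eq:embed} and the min-max principle, $\Delta_k(A_iS)^2\le(1+2\eta)\Delta^2$. For a unit vector $y$ orthogonal to the columns of $Q_i$, Lemma~\ref{lem:invariant} now gives
\begin{equation}\label{eq:transfer}
(1-\eta)\|A_i^\T y\|^2\le\|S^\T A_i^\T y\|^2+\eta\lambda\le(1+3\eta)\Delta^2 .
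\end{equation}
The error bound follows, since $(1+3\eta)/(1-\eta)\le(1+\alpha)^2$.

\emph{Space.} The matrices $Q$ and $B$ take $k(m+n)$ words, and the seed of $S$ takes $O(r\log n)$ bits. The matrix $\Gamma$ is positive semidefinite, so a maximal independent set $J$ of its columns determines it through $\Gamma=\Gamma_{*,J}\Gamma_{J,J}^{-1}\Gamma_{J,*}$. We store only those columns. There are at most $\min\{t,\operatorname{rank}A\}$ of them.

\emph{Precision.} The entries of $t\Gamma$ are integers of size $\mathrm{poly}(mnN)$, and we store them exactly. After each row, round $Q$ and $B$ to a grid, changing each by at most $\xi\le1/m$ in spectral norm. Call the stored matrices $\hat Q_i,\hat B_i$. Let $Q_i$ be the matrix obtained by applying the chosen matrices $W$ without rounding. Each $W$ has orthonormal columns, so
\[
\|\hat Q_i-Q_i\|_2\le i\xi,\qquad\|\hat B_i-Q_i^\T A_i\|_2\le i\xi .
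\]
All versions of $B$ therefore have norm at most $K=N\sqrt{mn}+1$. Also $\|S\|_2^2\le n$, so a change of size $\xi'$ in $B$ changes $S^\T B^\T BS$ by at most $2nK\xi'$.

Lemma~\ref{lem:discard} does not require $R\succeq0$. Thus \eqref{eq:max} holds for $\Gamma_i-S^\T\hat B_i^\T\hat B_iS$, with $2nK\xi$ added on the right. Iterating, and then replacing $\hat B_i$ by $Q_i^\T A_i$, we get
\[
\|(I-Q_iQ_i^\T)A_iS\|_2^2\le\Delta_k(A_iS)^2+4mnK\xi .
\]
Using this in \eqref{eq:transfer} gives $\|A_i-\hat Q_i\hat B_i\|_2\le(1+\alpha)\Delta+\sqrt{6mnK\xi}+2mK\xi$. The choice $\xi=\zeta^2/(24mnK)$ proves part 3.
\end{proof}

\section{Space Lower Bounds in the Row Model}
In this section $\alpha_0>0$ and $d_0$ are absolute constants, which we do not optimize.

\begin{theorem}\label{thm:lower}
Let $1\le k<d\le\min\{m,n\}$, $0\le\alpha\le\alpha_0$, $\zeta\ge0$ and $N\ge3(1+\zeta)mn$. An algorithm that solves Problem~\ref{prob} with probability $2/3$ on all integer inputs with entries in $[-N,N]$ uses
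\[
\Omega\bigl(k(m+n)\log(mn)+d\min\{n,d/\alpha^2\}\bigr)\ \text{bits}.
\]
\end{theorem}

\begin{theorem}\label{thm:norm}
Consider estimating $\|A\|_2$ within a factor $1\pm\alpha$, with probability $2/3$, in one pass over the rows of an integer matrix with entries in $[-N,N]$.
\begin{enumerate}
\item If $d_0\le d\le\min\{m,n\}$, $0\le\alpha\le\alpha_0$ and $N\ge3n$, then $\Omega(d\min\{n,d/\alpha^2\})$ bits are needed, even for inputs of rank at most $d$.
\item For $0<\alpha\le1$, $O(m^2/\alpha^2+m\log(nN))$ bits suffice.
\end{enumerate}
\end{theorem}

Part 2 is proved in Appendix~\ref{app}. For the lower bounds, Lemma~\ref{lem:geometry} describes the spectrum of the hard input and Lemma~\ref{lem:average} limits what a message says about it. Lemmas~\ref{lem:recover} and~\ref{lem:detect} then rule out recovery and detection.

\contrib{The Hard Distribution} Fix small constants $\beta_0,c_0>0$ and a large constant $h_0$. Let $h\ge h_0$ and $\ell$ be integers such that
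\[
\beta:=\sqrt{h/\ell}\le\beta_0,\qquad\text{and put}\qquad\theta:=100\beta .
\]
Draw, independently, standard Gaussian matrices $X,G\in\R^{h\times\ell}$ and uniform unit vectors $u,w\in\R^h$. Define
\[
z=X^\T u,\qquad Y=G+\theta wz^\T,\qquad Z_0=\binom XG,\qquad Z_1=\binom XY .
\]
The vector $z$ is standard Gaussian and independent of $(u,w)$. Write $\bar u=(u,0)$ and $\bar w=(0,w)$ in $\R^{2h}$. Then $Z_1=TZ_0$, where $T=I+\theta\bar w\bar u^\T$.

Let $\mathcal E$ be the event that all $2h$ singular values of $Z_0$ lie in $(1\pm2\beta)\sqrt\ell$. By Fact~\ref{fact:prob}(a), it fails with probability at most $2e^{-h/6}$. Throughout, $\Pi$ is a function of $X$ with at most $2^s$ values, where $s\le c_0h\ell$.

\begin{lemma}\label{lem:geometry}
On $\mathcal E$ the following hold.
\begin{enumerate}
\item[(a)] $\sigma_1(Z_1)\ge(1+40\beta)\sqrt\ell$, $\ \sigma_1(Z_1)\le2\sqrt\ell$, and $\sigma_2(Z_1)\le(1+2\beta)\sqrt\ell$.
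\item[(b)] Let $q$ be a unit vector such that $\|Z_1^\T y\|\le(1+7\beta)\sqrt\ell\,\|y\|$ for all $y\perp q$. Then $|\ip{q,\bar u}|>1/2$ or $|\ip{q,\bar w}|>1/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The matrix $Z_1-Z_0$ has rank one, so $\sigma_2(Z_1)\le\sigma_1(Z_0)$. Also $\|Z_1\|_2\le(1+\theta)\|Z_0\|_2\le2\sqrt\ell$. Since $T^\T y=y+\theta\ip{\bar w,y}\bar u$, we have
\begin{equation}\label{eq:form}
\|Z_1^\T y\|^2\ge(1-2\beta)^2\ell\,\bigl(\|y\|^2+2\theta\ip{\bar u,y}\ip{\bar w,y}\bigr).
\end{equation}
Taking $y=\bar u+\bar w$ gives $\sigma_1(Z_1)^2\ge(1-2\beta)^2(1+100\beta)\ell$, which completes (a).

For (b), suppose both inner products are at most $1/2$ in absolute value. Take $y=(I-qq^\T)(\bar u+\bar w)$. Then $\|y\|^2\le2$ and $\ip{\bar u,y},\ip{\bar w,y}\ge1/2$. By \eqref{eq:form},
\[
\|Z_1^\T y\|^2\ge(1-2\beta)^2(1+25\beta)\ell\|y\|^2>(1+7\beta)^2\ell\|y\|^2,
\]
which is a contradiction.
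\end{proof}

\begin{lemma}\label{lem:average}
$\MI(z;\Pi)\le\MI(z;\Pi\mid u)\le s/h$.
\end{lemma}
\begin{proof}
The first inequality holds because $z$ is independent of $u$. For a fixed orthonormal basis $u_1,\dots,u_h$, the vectors $X^\T u_j$ are independent. Hence $\sum_j\MI(X^\T u_j;\Pi)\le\MI(X;\Pi)\le s$. Average this over a uniformly random basis.
\end{proof}

\begin{lemma}\label{lem:recover}
If a unit vector $q$ is a function of $(\Pi,Y)$, then
\[
\Pr\bigl[\max\{|\ip{q,\bar u}|,|\ip{q,\bar w}|\}>1/2\bigr]\le1/10.
\]
\end{lemma}
\begin{proof}
Let $\cN$ denote the standard Gaussian law of the appropriate dimension. Since $\Pi$ is independent of $(u,w)$,
\[
\MI(u,w;\Pi,Y)=\MI(u,w;Y\mid\Pi)\le\E\,\KL(P_{Y\mid\Pi,u,w}\,\|\,\cN).
\]
Given $(\Pi,u,w)$, the matrix $(I-ww^\T)Y=(I-ww^\T)G$ has the same law as under $\cN$. It is independent of $v=Y^\T w=G^\T w+\theta z$. So only $v$ contributes to the divergence. Given $(u,w)$ alone, $v$ has law $\cN(0,(1+\theta^2)I_\ell)$. The right side therefore equals
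\[
\MI(v;\Pi\mid u,w)+\frac\ell2\bigl(\theta^2-\ln(1+\theta^2)\bigr).
\]
By Fact~\ref{fact:info}(b) and Lemma~\ref{lem:average}, this is at most
\[
\frac{\theta^2s}{h}+\frac{\ell\theta^4}{4}\le(10^4c_0+10^8\beta_0^2)h\le\frac h{100}.
\]
For each fixed $q$, the event in the lemma has probability at most $4e^{-h/8}$, by Fact~\ref{fact:prob}(c). Fact~\ref{fact:info}(a) bounds its true probability by $(h/100+1)/(h/8-\ln4)\le1/10$.
\end{proof}

\begin{lemma}\label{lem:detect}
The total variation distance between $(\Pi,Y)$ and $(\Pi,G)$ is at most $1/50$.
\end{lemma}
\begin{proof}
Let $\kappa=10^{-6}$. Given $\Pi$, let $(X',u',w')$ be a conditionally independent copy of $(X,u,w)$, and put $z'=X'^\T u'$.

\emph{Removing the bad vectors.} For $v\in\R^\ell$, define
\[
p_\Pi(v)=\Pr\bigl[\,\|X'\|_2\le2\sqrt\ell\ \text{ and }\ \|X'v\|>\kappa\ell\ \big|\ \Pi\,\bigr].
\]
Call $v$ \emph{bad} if $p_\Pi(v)>e^{-\kappa^2\ell/64}$.

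Fix $X'$ with $\|X'\|_2\le2\sqrt\ell$, and let $g$ be a fresh standard Gaussian vector. Then $\|X'g\|$ is $2\sqrt\ell$-Lipschitz in $g$, with mean at most $\|X'\|_F\le2\beta\ell\le\kappa\ell/2$. By Fact~\ref{fact:prob}(b), $\E_g\,p_\Pi(g)\le e^{-\kappa^2\ell/32}$. By Markov's inequality, the bad vectors have Gaussian measure at most $e^{-\kappa^2\ell/64}$, for every value of $\Pi$. Fact~\ref{fact:info}(a) and Lemma~\ref{lem:average} now give
\[
\Pr[z\text{ is bad}]\le\frac{64(c_0\ell+1)}{\kappa^2\ell}.
\]
Let $\mathcal G$ be the event that $\|X\|_2\le2\sqrt\ell$ and $z$ is not bad, and let $\mathcal G'$ be its copy. By the choice of constants, $p_0:=1-\Pr[\mathcal G]\le10^{-4}$.

\emph{The second moment.} Given $\Pi$, the law of $Y$ restricted to $\mathcal G$ has the following density with respect to $\cN$:
\[
\varphi_\Pi(H)=\E\bigl[\mathbf 1_{\mathcal G}\exp(\theta w^\T Hz-\theta^2\|z\|^2/2)\ \big|\ \Pi\bigr].
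\]
Integrating its square against $\cN$ gives
\begin{equation}\label{eq:second}
\E_G\,\varphi_\Pi(G)^2=\E\bigl[\mathbf 1_{\mathcal G}\mathbf 1_{\mathcal G'}\exp\bigl(\theta^2\ip{w,w'}\ip{z,z'}\bigr)\ \big|\ \Pi\bigr].
\end{equation}
Note that $\ip{z,z'}=\ip{u',X'z}$. We split \eqref{eq:second} according to the size of $X'z$.

Where $\|X'z\|\le\kappa\ell$, drop the indicators of $\mathcal G$ and $\mathcal G'$. The vectors $u',w,w'$ are uniform and independent of each other and of $(\Pi,X',z)$. Apply Fact~\ref{fact:prob}(c) first to $u'$ and then to $w'$. Since $\theta^2\ell=10^4h$, this part contributes at most
\[
\E\exp\Bigl(\frac{\theta^4\kappa^2\ell^2\ip{w,w'}^2}{2h}\Bigr)
=\E\exp\Bigl(\frac{10^{-4}h\ip{w,w'}^2}{2}\Bigr)\le1+10^{-4}.
\]
The event that $\mathcal G$ and $\mathcal G'$ hold and $\|X'z\|>\kappa\ell$ has conditional probability at most $e^{-\kappa^2\ell/64}$, because $z$ is not bad. On this event $\|z\|,\|z'\|\le2\sqrt\ell$, so the exponent in \eqref{eq:second} is at most $4\theta^2\ell\le\kappa^2\ell/128$. This part contributes at most $e^{-\kappa^2\ell/128}\le10^{-4}$.

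\emph{Conclusion.} Averaging over $\Pi$ as well, we have $\E\varphi_\Pi(G)=1-p_0$. Hence
\[
\E(\varphi_\Pi(G)-1)^2\le2\cdot10^{-4}+2p_0\le4\cdot10^{-4}.
\]
The full density differs from $\varphi$ by $p_0$ in $L^1$. The distance is thus at most $(p_0+1/50)/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let the algorithm use $s$ bits.

\emph{The first term.} Consider the matrices supported on the first $k$ rows, with entries there in $\lceil2\zeta+1\rceil\cdot\{0,\dots,mn-1\}$. They have $\Delta_k=0$, so a correct output determines the input. Some random string is correct on two thirds of them, which gives $2^s\ge\frac23(mn)^{kn}$. The first $k$ columns give $2^s\ge\frac23(mn)^{km}$ in the same way. This proves the first term. It also proves the second if $k>d/2$ or $d<d_0$, since then $kn=\Omega(dn)$.

\emph{The input.} Now assume $k\le d/2$ and $d\ge d_0$. Set $\alpha_0=\beta_0/2$ and
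\[
h=\lfloor\beta_0^2d/4\rfloor,\qquad\ell=\lfloor\min\{n/2,\,h/\alpha^2\}\rfloor,\qquad\omega=(1+\zeta)\ell .
\]
Then $h\ge h_0$, $\alpha\le\beta\le\beta_0$, and $h\ell=\Omega(d\min\{n,d/\alpha^2\})$. Suppose that $s\le c_0h\ell$.

Obtain $\hat Z$ from $\omega Z_1/\sqrt\ell$ by moving each entry to the nearest integer in $[-N,N]$. On $\mathcal E$, no entry exceeds $2\omega$ in absolute value, so
\begin{equation}\label{eq:round}
\|\hat Z-\omega Z_1/\sqrt\ell\|_2\le\sqrt{h\ell}\le\beta\omega .
\end{equation}
Let $L=\lceil2\omega\rceil$, and let $A=\diag(\hat Z,LI_{k-1})$, padded with zeros to size $m\times n$. This fits, and $\operatorname{rank}A\le2h+k-1\le d$. Fix a random string for which the algorithm is correct with probability at least $2/3$ over this input. Its state $\Pi$ after $h$ rows is a function of $X$, and its output $M$ is a function of $(\Pi,Y)$.

\emph{Decoding the output.} Suppose that $\mathcal E$ holds and $M$ is correct. By Lemma~\ref{lem:geometry}(a) and \eqref{eq:round}, $\Delta_k(A)\le\sigma_2(\hat Z)\le(1+3\beta)\omega$. Since $\alpha\le\beta$ and $\zeta\le\beta\omega$,
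\[
\|A-M\|_2\le\tau:=(1+6\beta)\omega<L .
\]
The vectors $y=(y_0,y_1,0)$ with $y_0\in\R^{2h}$, $y_1\in\R^{k-1}$ and $M^\T y=0$ form a space of dimension at least $2h-1$. Each of them satisfies
\[
\|\hat Z^\T y_0\|^2+L^2\|y_1\|^2=\|(A-M)^\T y\|^2\le\tau^2(\|y_0\|^2+\|y_1\|^2).
\]
Since $L>\tau$, we get $\|\hat Z^\T y_0\|\le\tau\|y_0\|$, and $y_0=0$ forces $y_1=0$. So the vectors $y_0$ include a hyperplane $q^\perp$ of $\R^{2h}$, where the unit vector $q$ can be computed from $M$. (For an output that yields no such hyperplane, define $q$ arbitrarily.)

By \eqref{eq:round}, $q$ satisfies the hypothesis of Lemma~\ref{lem:geometry}(b). The event in Lemma~\ref{lem:recover} therefore has probability at least $2/3-2e^{-h/6}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}, part 1]
Use the same $h,\ell,\omega$, with $k=1$ and $\zeta=0$. Build the input from either $Z_0$ or $Z_1$. On $\mathcal E$, its norm is at most $(1+3\beta)\omega$ in the first case and at least $(1+39\beta)\omega$ in the second. An estimate within $1\pm\beta$ separates the two cases. For some fixed random string, the algorithm thus distinguishes $(\Pi,G)$ from $(\Pi,Y)$ with advantage at least $1/3-4e^{-h/6}$. By Lemma~\ref{lem:detect}, it uses more than $c_0h\ell$ bits.
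\end{proof}

Matrices of rank at most $r$ have $r_k(A)\le r$ when $r>k$. Combining Theorem~\ref{thm:lower} with parts 2 and 3 of Theorem~\ref{thm:sketch} gives the following.

\begin{corollary}
Fix a constant $\alpha\in(0,\alpha_0]$, and let $k<r\le\min\{m,n\}$. Let $N\ge3(1+\zeta)mn$, with $N$ and $1/\zeta$ at most polynomial in $mn$. On row streams with $r_k(A)\le r$, $(\alpha,\zeta,k)$-LRF takes $k(m+n)+r^2$ bits, up to a factor $O(\log mn)$.
\end{corollary}

Up to logarithms, then, space $k(m+n)$ suffices exactly when the bound on the effective rank is $O(\sqrt{k(m+n)})$.

\section{Continual Release and Online Codes}
Both results in this section assume exact arithmetic.

\begin{corollary}\label{cor:private}
Let $0<\varepsilon,\delta<1$, $0\le\alpha\le1$ and $d=\min\{m,n\}$. In $O(k(m+n)+d\min\{n,d/\alpha^2\})$ words, one can release a rank-$k$ factorization $M_i$ after each row $i\ge k$, such that the whole sequence is $(\varepsilon,\delta)$-differentially private under $\mathsf{Priv}_1$. With probability $9/10$, for all such $i$,
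\[
\|A_i-M_i\|_2\le(1+\alpha)\Delta_k(A_i)+O\bigl((\sqrt m+\sqrt n)\sqrt{\log(2/\delta)}/\varepsilon\bigr).
\]
\end{corollary}
\begin{proof}
Add independent Gaussian noise of standard deviation $\rho=2\sqrt{\ln(2/\delta)}/\varepsilon$ to each entry on arrival, and apply part 1 of Theorem~\ref{thm:sketch} to the noisy matrix $A+E$. Releasing $A+E$ is the Gaussian mechanism with sensitivity $1$~\cite{DR14}, and everything else is post-processing. By Weyl's inequality, the error is at most $(1+\alpha)\Delta_k(A_i)+3\|E\|_2$. By Fact~\ref{fact:prob}(a), $\|E\|_2=O(\rho(\sqrt m+\sqrt n))$ with probability $19/20$.
\end{proof}

\begin{corollary}\label{cor:online}
For every $\alpha>0$, a deterministic algorithm with $O(n^2)$ words can emit a vector $y_i\in\R^k$ on reading row $i$, such that the matrix $Y_i$ with rows $y_1^\T,\dots,y_i^\T$ satisfies
\[
\|A_i-Y_iY_i^\dagger A_i\|_2\le(1+\alpha)\Delta_k(A_i)\quad\text{for all }i.
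\]
With $\alpha=0$ this is impossible, already for $k=1$.
\end{corollary}
\begin{proof}
While $\operatorname{rank}A_i\le k$, emit the coordinates of the row in the Gram--Schmidt basis $V$ of the rows so far, padded with zeros. The error is zero. Just before the rank exceeds $k$, put $H=(Y^\T Y)^{1/2}$, $Q=YH^{-1}$ and $B=HV^\T$. From then on, run {\sc Greedy-LRF} with $S=I_n$, storing $H$ in place of $Q$. We maintain that $Y_i=Q_iH_i$ with $H_i$ invertible, and that
\[
\lambda_1(R_i)\le(1+\alpha_i)^2\Delta_k(A_i)^2,\qquad\text{where }\alpha_i=\alpha(1-1/i).
\]
At row $i$, Lemma~\ref{lem:discard} gives a vector $x$ that achieves this bound with $\alpha_{i-1}$ in place of $\alpha_i$. Since $\Delta_k(A_i)>0$, we can perturb $x=(x',x_{k+1})$ so that $x_{k+1}\ne0$ and the bound holds with $\alpha_i$. Emit $y_i=-H_{i-1}^\T x'/x_{k+1}$. The columns of $\binom{H_{i-1}}{y_i^\T}$ are independent and orthogonal to $x$. So this matrix equals $WH_i$ for an invertible $H_i$, and $Y_i=Q_iH_i$. Finally, $Y_iY_i^\dagger=Q_iQ_i^\T$.

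For $\alpha=0$ and $k=1$, stream $(1,0)$ and then $(0,2)$. The first row forces $y_1\ne0$. A unit vector orthogonal to $(y_1,y_2)$ then has a nonzero second coordinate, so the error exceeds $1=\Delta_1(A_2)$.
\end{proof}

\appendix
\section{Proof of Theorem~\ref{thm:norm}, Part 2}\label{app}
Draw $S$ as in Lemma~\ref{lem:embed}, with $r=m$ and $t=\lceil C_2m/\alpha^2\rceil$ for a large constant $C_2$. Let $B=AS$, with rows $b_i$. Apply the lemma to an orthonormal basis of the row space of $A$. With probability $9/10$, it gives $\|B\|_2^2\in(1\pm\alpha/4)\|A\|_2^2$.

For each row, store the integer $t\|b_i\|^2$. If $b_i\ne0$, round its coordinates independently and without bias to adjacent multiples of $\nu_i=\|b_i\|/\sqrt t$. The result is $\nu_i$ times an integer vector of $\ell_1$ norm at most $2t$, so it takes $O(t)$ bits. With the seed of $S$, the total is $O(mt+m\log(nN))$ bits.

Write the rounded matrix as $B+E$. Let $\hat\Gamma$ be $(B+E)(B+E)^\T$ with its diagonal replaced by the stored values $\|b_i\|^2$. Condition on $S$. Since $\E[EE^\T]$ is diagonal, $\hat\Gamma-BB^\T$ is the off-diagonal part of
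\[
D=BE^\T+EB^\T+EE^\T-\E[EE^\T].
\]
Its norm is therefore at most $2\|D\|_2$.

The entries of $E$ are independent, centered, and bounded by $\|B\|_2/\sqrt t$. For a fixed unit vector $y$, the coordinates of $E^\T y$ are thus independent, centered and subgaussian with parameter $O(\|B\|_2/\sqrt t)$. Apply Hoeffding's inequality to $\ip{B^\T y,E^\T y}$ and Bernstein's inequality to $\|E^\T y\|^2$. They give $|y^\T Dy|=O(\sqrt{m/t})\|B\|_2^2$, except with probability $9^{-m}/10$. By Fact~\ref{fact:prob}(d), $\|\hat\Gamma-BB^\T\|_2\le(\alpha/4)\|B\|_2^2$ with probability $9/10$. When both events hold, $\sqrt{\lambda_1(\hat\Gamma)}$ is within a factor $1\pm\alpha$ of $\|A\|_2$. \qed

\end{document}
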